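\documentclass{amsart}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\SetKwInput{KwInput}{Input}
\SetKwInput{KwOutput}{Output}

\begin{document}

\title[The complexity of augmentation]{The complexity of augmentation for polynomially bounded objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Bit scaling and geometric scaling maximize $c\cdot x$ over a $0/1$-polytope in $\mathbb{R}^n$ with $O(n\log C)$ calls to an augmentation oracle, where $c$ is an integer vector and $\|c\|_\infty\leq C$. We give a deterministic, monotone algorithm that makes $O(n+n\log C/\log n)$ calls. When $C$ is polynomial in $n$, this is $O(n)$, which is optimal. Apart from monotonicity, the same holds for subsets of $\{0,\ldots,k\}^n$ with $nk$ in place of $n$. For $0/1$-polytopes of unrestricted dimension whose vertices have at most $K\geq2$ non-zero coordinates, we show that the optimal number of calls is $\Theta(K+K\log C/\log K)$ for every $C$, with or without randomization. In that setting we also determine, up to a constant factor, the tradeoff between the successful and unsuccessful calls of deterministic algorithms.
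\end{abstract}
\maketitle

\section{Introduction}\label{sec.intro}

Many optimization algorithms work by repeatedly replacing a feasible solution with a better one. On lattice polytopes, few moves are needed in principle: the diameter of a $0/1$-polytope in $\mathbb{R}^n$ is at most $n$~\cite{Naddef}, and that of a lattice polytope in $[0,k]^n$ is at most $nk$~\cite{KO}. On $0/1$-polytopes, specially designed pivot rules do reach the optimum along at most $n$ edges~\cite{BDKS}. Often, however, the better solution comes from a black box whose choices one does not control, and it is natural to ask how much this lack of control costs.

Consider a set $X\subseteq\{0,\ldots,k\}^n$, a vector $c$ in $\mathbb{Z}^n$, a positive integer $C$ such that $\|c\|_\infty\leq C$, and the problem
$$
\max\{c\cdot x:x\in X\}.
$$
When $k=1$, the set $X$ is the vertex set of a $0/1$-polytope. We are given one point of $X$ and an \emph{augmentation oracle}. This oracle receives a point $x$ of $X$ and a vector $w$. It either returns an arbitrary point $y$ of $X$ such that $w\cdot y>w\cdot x$, or reports that there is none. We refer to a call as an \emph{augmenting step} in the first case and as a \emph{null step} in the second. The word \emph{step} covers both. Logarithms are in base $2$.

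For $k=1$, Schulz, Weismantel, and Ziegler~\cite{SWZ} showed in 1995 that bit scaling solves the problem in $O(n\log C)$ steps. Le Bodic, Pavelka, Pfetsch, and Pokutta~\cite{LPPP} proved that this analysis is tight, and obtained the same upper bound for the geometric scaling method of Schulz and Weismantel~\cite{SW}. Unlike bit scaling, geometric scaling is \emph{monotone}: each of its augmenting steps increases $c\cdot x$. Deza, Pokutta, and Pournin~\cite{DPP} gave the first worst-case instances for geometric scaling, with $n$ augmenting steps, and Deza and Pokutta~\cite{DP} recently showed that it can need $\Omega(n\sqrt{\log n})$ augmenting steps already for $C=n$. On lattice polytopes in $[0,k]^n$, the scaling algorithm of Del Pia and Michini~\cite{DM} takes $O(nk\log C)$ steps.

Thus, for $0/1$-polytopes and polynomially bounded $C$, both classical methods are superlinear, and the best published bound that we know of is $O(n\log n)$. We show that the true complexity is linear.

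\begin{thm}\label{thm.main}
If $nk\geq2$, then a deterministic algorithm maximizes $c\cdot x$ over $X$ in at most
$$
2nk\left\lceil\frac{2\log(C+1)}{\log(nk)}\right\rceil
$$
steps, whatever the oracle. If $k=1$, then a deterministic monotone algorithm does so in at most $2n\lceil\log(C+1)/\log(n+1)\rceil$ steps. Every algorithm, even randomized, needs at least $nk$ steps in the worst case. In particular, the complexity is $\Theta(nk)$ when $C$ is bounded by a polynomial in $nk$.
\end{thm}

The bound for bit scaling remains valid when $n$ is replaced by the largest number of non-zero coordinates of a vertex. In terms of that parameter, we determine the complexity for all values of $C$. Denote by $\mathcal{I}(K,C)$ the class of the instances, in any dimension $n$, where $X\subseteq\{0,1\}^n$, every point of $X$ has at most $K$ non-zero coordinates, and $c$ belongs to $\{0,\ldots,C\}^n$.

\begin{thm}\label{thm.sparse}
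Let $K$ and $C$ be positive integers and let $\lambda=\log(C+1)/\log(K+1)$. The optimal worst-case number of steps on $\mathcal{I}(K,C)$ lies between $K\lceil\lambda\rceil/3$ and $2K\lceil\lambda\rceil$. If $C=\lfloor K^\rho\rfloor$ for a fixed non-integer $\rho>0$, then it is
$$
\bigl(\lceil\rho\rceil+o(1)\bigr)K
$$
as $K$ goes to infinity. Both statements hold for deterministic algorithms and for randomized algorithms that succeed with probability at least $1/2$.
\end{thm}

The classical methods perform far fewer null steps than they may perform augmenting steps, and our gain comes from balancing the two. We will show that this is unavoidable. On $\mathcal{I}(K,C)$, a deterministic algorithm with $sK$ augmenting steps and $f$ null steps exists only if $C<\binom{s+f}{s}$, and this condition is sufficient when both budgets are multiplied by $6$. We do not claim that Theorem~\ref{thm.main} is optimal in terms of the dimension when $C$ is superpolynomial.

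Our arguments are elementary and several of their ingredients have precedents. Bounding the length of a parametric path by a width of the polytope is the idea behind the shadow pivot rules of Black, De Loera, Kafer, and Sanit\`a~\cite{BDKS} and of Black~\cite{Black}. These rules must select a particular edge at each vertex. Here, unit increments of the parameter force an arbitrary oracle to obey the same bound. Scaling in a large base was used by Gabow for shortest paths~\cite{Gabow}, and we group coordinates by digit as in the addition chains of Yao~\cite{Yao} and Pippenger~\cite{Pippenger}.

The general algorithm is described in Section~\ref{sec.arith}, and two variants for $0/1$-polytopes in Section~\ref{sec.variants}. The lower bounds in Theorems~\ref{thm.main} and~\ref{thm.sparse} are proven in Section~\ref{sec.lower}, and the tradeoff between the two kinds of steps in Section~\ref{sec.tradeoff}. Section~\ref{sec.remark} gives two consequences for real objective vectors.

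\section{Arithmetic scaling}\label{sec.arith}

Let us first make the model precise. An algorithm knows $c$, the parameters of the class of instances, and a point $x^0$ of $X$. It can call the oracle with any real vector, at $x^0$ or at any point returned earlier, and it outputs one of these points. Only calls are counted. A bound on the number of steps must hold for all valid answers of the oracle.

Consider two vectors $w$ and $u$ in $\mathbb{Z}^n$ and a positive integer $m$. A \emph{sweep of length $m$ from $w$ in direction $u$} starts at a maximizer of $w$ over $X$. For $j=1,\ldots,m$, it calls the oracle with the vector $w+ju$, moving to the returned point each time, until a null step occurs. It therefore ends at a maximizer of $w+mu$. The key fact is that its number of augmenting steps has a bound that does not involve $m$.

\begin{lem}\label{lem.sweep}
A sweep of length $m$ in direction $u$ that starts at $x$ and ends at $x'$ performs $m$ null steps and at most $u\cdot(x'-x)$ augmenting steps.
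\end{lem}
\begin{proof}
Let $y^0=x$ and let $y^j$ be the point where the $j$th null step occurs. Since $w+ju$ is an integer vector, every augmenting step performed with it increases its value by at least $1$. The number of these steps is therefore at most
$$
(w+ju)\cdot(y^j-y^{j-1})=\bigl(w+(j-1)u\bigr)\cdot(y^j-y^{j-1})+u\cdot(y^j-y^{j-1}).
$$
The first term on the right is not positive because $y^{j-1}$ maximizes $w+(j-1)u$. The second terms sum to $u\cdot(y^m-y^0)$.
\end{proof}

Now pick integers $B\geq2$ and $r$ such that $B^r>C$, and expand each $|c_i|$ in base $B$. For $0\leq t<r$ and $1\leq v<B$, let $u^{t,v}$ be the vector whose $i$th coordinate is the sign of $c_i$ if the coefficient of $B^t$ in $|c_i|$ is $v$, and $0$ otherwise. Then
\begin{equation}\label{eq.digits}
c=\sum_{t=0}^{r-1}B^t\sum_{v=1}^{B-1}v\,u^{t,v}.
\end{equation}
Algorithm~\ref{alg.arith} builds $c$ from this expression with one sweep for each non-zero term. We call it \emph{arithmetic scaling} because the vectors passed to the oracle within a sweep form an arithmetic progression. When $B=2$, it is bit scaling.

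\begin{algorithm}[t]
\caption{Arithmetic scaling}\label{alg.arith}
\KwInput{a point $x^0$ of $X$ and the vectors $u^{t,v}$ from (\ref{eq.digits}).}
\KwOutput{a point of $X$ that maximizes $c\cdot x$.}
$x\leftarrow x^0$, $w\leftarrow0$\;
\For{$t=r-1,\ldots,0$}{
  $w\leftarrow Bw$\;
  \For{each $v$ in $\{1,\ldots,B-1\}$ such that $u^{t,v}\neq0$}{
    update $x$ by a sweep of length $v$ from $w$ in direction $u^{t,v}$\;
    $w\leftarrow w+v\,u^{t,v}$\;
  }
}
\Return{$x$}\;
\end{algorithm}

\begin{thm}\label{thm.arith}
Algorithm~\ref{alg.arith} maximizes $c\cdot x$ over $X$ with at most $rnk$ augmenting steps and at most $rB(B-1)/2$ null steps.
\end{thm}
\begin{proof}
The point $x$ maximizes $w$ initially, since $w=0$. This property is preserved when $w$ is multiplied by $B$, and by each sweep together with the update of $w$ that follows it. By (\ref{eq.digits}), the final value of $w$ is $c$.

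According to Lemma~\ref{lem.sweep}, the sweep in direction $u^{t,v}$ performs $v$ null steps and at most $k\|u^{t,v}\|_1$ augmenting steps. For a fixed $t$, the vectors $u^{t,v}$ belong to $\{-1,0,1\}^n$ and have disjoint supports. Hence their sweeps perform at most $nk$ augmenting steps and at most $1+\cdots+(B-1)$ null steps in total.
\end{proof}

When $nk\geq2$, take $B=\lceil\sqrt{nk}\rceil$ and $r=\lceil2\log(C+1)/\log(nk)\rceil$. Then $B\geq2$, $B^r\geq C+1$, and
$$
\frac{B(B-1)}{2}\leq\frac{(\sqrt{nk}+1)\sqrt{nk}}{2}\leq nk.
$$
This proves the first assertion of Theorem~\ref{thm.main}.

Algorithm~\ref{alg.arith} always moves to the point that the oracle returns. Moreover, any rule that selects an improving neighbor of a non-optimal vertex of a polytope is an augmentation oracle for the vertex set. We thus obtain the following, where the bound from~\cite{DM} would be $O(nk\log(nk))$.

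\begin{cor}\label{cor.pivot}
Let $P$ be a lattice polytope in $[0,k]^n$ and assume that $C$ is bounded by a polynomial in $nk$. With any rule for selecting improving edges, arithmetic scaling goes from any vertex of $P$ to an optimal vertex along $O(nk)$ edges, and changes the objective $O(nk)$ times on the way.
\end{cor}

\section{Two variants for $0/1$-polytopes}\label{sec.variants}

Throughout this section, $k=1$. Our first variant is monotone and close to geometric scaling. That method looks for a point $y$ such that $c\cdot(y-x)>\mu\|y-x\|_1$, and halves $\mu$ when there is none. We modify it in three ways: gains are rounded down, $\mu$ decreases by one unit at a time, and within a phase a coordinate is penalized only until it changes for the first time.

For two points $x$ and $y$ of $\{0,1\}^n$, a positive number $\delta$, and a subset $S$ of $\{1,\ldots,n\}$, write
$$
g_\delta(x,y)=\sum_{i=1}^n\left\lfloor\frac{c_i(y_i-x_i)}{\delta}\right\rfloor
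\quad\text{and}\quad
d_S(x,y)=\sum_{i\in S}|y_i-x_i|.
$$
When $x$ is fixed, each term of these sums depends on a single binary variable. Both sums are therefore affine functions of $y$ that vanish at $x$, and Line~3 of Algorithm~\ref{alg.phase} is one call to the oracle. We say that a point $x$ of $X$ is \emph{$\delta$-stable} when $g_\delta(x,y)\leq0$ for every $y$ in $X$. These definitions and the next lemma do not require $c$ to be an integer vector.

\begin{algorithm}[t]
\caption{One phase of monotone arithmetic scaling}\label{alg.phase}
\KwInput{an integer $B\geq2$, a number $\delta>0$, and a $B\delta$-stable point $x$.}
\KwOutput{a $\delta$-stable point.}
$\mu\leftarrow B-2$, $S\leftarrow\{1,\ldots,n\}$\;
\While{$\mu\geq0$}{
  ask the oracle for a point $y$ of $X$ such that $g_\delta(x,y)>\mu\,d_S(x,y)$\;
  \eIf{there is none}{
    $\mu\leftarrow\mu-1$\;
  }{
    $S\leftarrow\{i\in S:y_i=x_i\}$, $x\leftarrow y$\;
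  }
}
\Return{$x$}\;
\end{algorithm}

\begin{lem}\label{lem.phase}
Algorithm~\ref{alg.phase} returns a $\delta$-stable point after $B-1$ null steps and at most $n$ augmenting steps. Each augmenting step increases $c\cdot x$ by at least $\delta$.
\end{lem}
\begin{proof}
Consider the potential
$$
\Phi=|S|+\max_{z\in X}\bigl\{g_\delta(x,z)-(\mu+1)\,d_S(x,z)\bigr\}.
$$
The maximum is non-negative, as can be seen by taking $z=x$.

Every real number $a$ satisfies $\lfloor a\rfloor\leq B\lfloor a/B\rfloor+B-1$. Applying this to the coordinates where $x$ and $z$ differ gives
$$
g_\delta(x,z)\leq B\,g_{B\delta}(x,z)+(B-1)\|z-x\|_1.
$$
Since the initial point is $B\delta$-stable, the maximum is initially $0$ and $\Phi=n$. After a null step and the ensuing decrement of $\mu$, the maximum is also $0$. Hence null steps do not increase $\Phi$.

Now consider an augmenting step from $x$ to $y$. Let $h=d_S(x,y)$ and let $S'$ be the new value of $S$, so that $|S'|=|S|-h$. By integrality,
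\begin{equation}\label{eq.gain}
g_\delta(x,y)\geq\mu h+1.
\end{equation}
Let $z$ be a point of $X$. Since $\lfloor a\rfloor+\lfloor b\rfloor\leq\lfloor a+b\rfloor$,
$$
g_\delta(y,z)\leq g_\delta(x,z)-g_\delta(x,y).
$$
Since $x$ and $y$ agree on $S'$,
$$
d_{S'}(y,z)=d_{S'}(x,z)\geq d_S(x,z)-h.
$$
Combining these two inequalities with (\ref{eq.gain}) yields
$$
g_\delta(y,z)-(\mu+1)\,d_{S'}(y,z)\leq g_\delta(x,z)-(\mu+1)\,d_S(x,z)+h-1.
$$
The maximum thus grows by at most $h-1$ while $|S|$ drops by $h$, and $\Phi$ decreases by at least $1$. As $\Phi$ is non-negative, there are at most $n$ augmenting steps.

There is one null step for each value of $\mu$ from $B-2$ down to $0$, and the last one shows that the output is $\delta$-stable. Finally, (\ref{eq.gain}) gives $c\cdot(y-x)\geq\delta\,g_\delta(x,y)\geq\delta$.
\end{proof}

\begin{thm}\label{thm.monotone}
If $k=1$ and $B^r>C$, then a deterministic monotone algorithm maximizes $c\cdot x$ over $X$ with at most $rn$ augmenting steps and $r(B-1)$ null steps.
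\end{thm}
\begin{proof}
Since $B^r>\|c\|_\infty$, every point of $X$ is $B^r$-stable. Run Algorithm~\ref{alg.phase} for $\delta=B^{r-1},\ldots,B,1$. The last point is $1$-stable by Lemma~\ref{lem.phase}. As $c$ is an integer vector, $g_1(x,y)=c\cdot(y-x)$, and that point is optimal.
\end{proof}

Taking $B=n+1$ proves the second assertion of Theorem~\ref{thm.main}.

\begin{rem}
Taking $B=C+1$ and $r=1$ gives $n$ augmenting steps and $C$ null steps. For instance, the objective $c=(1,2,\ldots,n)$ used in~\cite{DPP} can be maximized monotonically in $2n$ steps, over every $0/1$-polytope and with every oracle.
\end{rem}

Our second variant replaces $n$ by $K$. It needs a single sweep per digit, because a vertex of the hypercube provides a direction that serves all the coordinates at once. The parameter $\gamma$ will be useful in Section~\ref{sec.tradeoff}.

\begin{thm}\label{thm.anchor}
Let $\beta$, $\gamma$, and $r$ be positive integers such that $(\beta\gamma+1)^r>C$. A deterministic algorithm solves every instance in $\mathcal{I}(K,C)$ with at most $r\gamma K$ augmenting steps and $r\beta$ null steps.
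\end{thm}
\begin{proof}
Let $B=\beta\gamma+1$ and let $c^t$ be obtained by rounding down the coordinates of $c/B^t$. Then $c^r=0$ and $c^0=c$. It suffices to go from a maximizer $a$ of $c^{t+1}$ to a maximizer of $c^t$ with at most $\gamma K$ augmenting steps and $\beta$ null steps.

The coordinates of $d=c^t-Bc^{t+1}$ lie between $0$ and $B-1$. Let $u$ be the vector with coordinates $u_i=1-a_i$. The $i$th coordinate of $d-(B-1)u$ is non-negative when $a_i=1$ and non-positive when $a_i=0$, so $a$ maximizes this vector over the whole hypercube. Therefore $a$ maximizes
$$
w=Bc^{t+1}+d-(B-1)u=c^t-\beta\gamma u
$$
over $X$. A sweep of length $\beta$ from $w$ in direction $\gamma u$ leads from $a$ to a maximizer $x'$ of $c^t$. By Lemma~\ref{lem.sweep}, it performs $\beta$ null steps and at most
$$
\gamma u\cdot(x'-a)=\gamma u\cdot x'\leq\gamma K
$$
augmenting steps.
\end{proof}

\begin{rem}\label{rem.signs}
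Allowing $c$ to have negative coordinates costs at most $K+1$ additional steps. Indeed, $c^r$ then belongs to $\{-1,0\}^n$, so it is maximized within that many steps by a sweep of length $1$ from $0$ in direction $c^r$. The rest of the proof is unchanged.
\end{rem}

\section{Worst-case instances for every augmentation algorithm}\label{sec.lower}

In this section, algorithms may be randomized. We say that an algorithm \emph{solves a class of instances in $N$ steps} when it never performs more than $N$ steps and, for each instance and each oracle, outputs an optimal point with probability at least $1/2$. The following simple observation completes the proof of Theorem~\ref{thm.main}.

\begin{prop}\label{prop.box}
Maximizing $x_1+\cdots+x_n$ over $\{0,\ldots,k\}^n$ from the origin requires $nk$ steps.
\end{prop}
\begin{proof}
A point of this set that does not maximize a vector $w$ can be improved by changing one coordinate by one unit. If the oracle always answers in this way, the points known after $N$ steps have coordinate sum at most $N$.
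\end{proof}

Stronger bounds come from products of simplices whose dimensions are hidden from the algorithm. Let $n=KC$ and index the coordinates by the pairs $(i,j)$ such that $1\leq i\leq K$ and $1\leq j\leq C$. For $p$ in $\{0,\ldots,C\}^K$, denote by $x(p)$ the point whose coordinate $(i,j)$ is $1$ if $j=p_i$ and $0$ otherwise. For $t$ in $\{0,\ldots,C\}^K$, let
$$
X_t=\{x(p):0\leq p_i\leq t_i\text{ for all }i\}.
$$
We use the objective $c_{i,j}=j$ and start at the origin. All of these instances belong to $\mathcal{I}(K,C)$, and the only optimal point of $X_t$ is $x(t)$.

Consider a call at $x(p)$ with a vector $w$, and set $w_{i,0}=0$. Let $\theta_i$ be the least $j$ in $\{0,\ldots,C\}$ such that $w_{i,j}>w_{i,p_i}$, with $\theta_i=C+1$ if there is none. Note that $\theta_i$ is determined by the call and does not depend on $t$. By \emph{answer $i$} we mean the point obtained by replacing $p_i$ with $\theta_i$, and by \emph{answer $0$} the report that no better point exists.

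\begin{lem}\label{lem.answers}
For a call at a point of $X_t$, answer $i$ is valid if $t_i\geq\theta_i$, and answer $0$ is valid if $t_i<\theta_i$ for all $i$.
\end{lem}
\begin{proof}
We have $w\cdot x(p)=\sum_iw_{i,p_i}$, and in $X_t$ the indices $p_i$ range independently over the sets $\{0,\ldots,t_i\}$. The $i$th term can be increased exactly when $\theta_i\leq t_i$, and replacing $p_i$ with $\theta_i$ then increases it.
\end{proof}

\begin{thm}\label{thm.lower}
If an algorithm solves the instances $X_t$ in $N$ steps, then
$$
N\geq K,\qquad N\geq\frac{K\log(C+1)-1}{\log(K+1)},
$$
and, for every positive integer $r$,
\begin{equation}\label{eq.stairs}
N\geq rK\left(1-\frac{2(N+1)^{r-1}}{C+1}\right).
\end{equation}
\end{thm}
\begin{proof}
Let the oracle give answer $i$ for the least $i$ such that $t_i\geq\theta_i$, and answer $0$ when there is no such $i$. This is valid by Lemma~\ref{lem.answers}. An answer changes at most one index $p_i$, so $K$ steps are needed to reach $x(C,\ldots,C)$. This is the first inequality.

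By averaging, the random choices of the algorithm can be fixed so that it succeeds for all $t$ in a set $T$ of size at least $(C+1)^K/2$. The algorithm is now deterministic. Its calls and its output are determined by the labels of the answers it receives. After padding with zeros, these labels form a word in $\{0,\ldots,K\}^N$. Distinct elements of $T$ lead to distinct outputs, and hence to distinct words. Therefore $(K+1)^N\geq|T|$, which gives the second inequality.

For the third, fix $i$ and all the coordinates of $t$ other than $t_i$. We claim that the execution is then determined by the set of the steps at which answer $i$ is given. Indeed, each call is determined by the previous answers. If its answer is not $i$, then it is the least $i'\neq i$ such that $t_{i'}\geq\theta_{i'}$, or $0$ if there is none, and this does not depend on $t_i$. The claim follows by induction.

There are at most $(N+1)^{r-1}$ subsets of $\{1,\ldots,N\}$ with fewer than $r$ elements. By the claim, answer $i$ is given fewer than $r$ times for at most $(C+1)^{K-1}(N+1)^{r-1}$ elements of $T$. These form at most a fraction $2(N+1)^{r-1}/(C+1)$ of $T$. Summing over $i$, the average number of augmenting steps over $T$ is at least the right-hand side of (\ref{eq.stairs}).
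\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sparse}]
Theorem~\ref{thm.anchor} with $\beta=K$, $\gamma=1$, and $r=\lceil\lambda\rceil$ gives an algorithm with $2K\lceil\lambda\rceil$ steps. By Theorem~\ref{thm.lower}, any algorithm needs $N\geq K$ and $N\geq K\lambda-1$ steps, so that
$$
3N\geq2K+K\lambda-1\geq K(\lambda+1)\geq K\lceil\lambda\rceil.
$$

Now let $C=\lfloor K^\rho\rfloor$ and $r=\lceil\rho\rceil$. Then $r-1<\rho<r$. Theorem~\ref{thm.anchor} applies with $\gamma=1$ and $\beta=\lceil C^{1/r}\rceil=o(K)$, and gives $rK+o(K)$ steps. Conversely, if $N\leq rK$, then $(N+1)^{r-1}=o(C)$, and (\ref{eq.stairs}) yields $N\geq(r-o(1))K$.
\end{proof}

The instances $X_t$ lie in dimension $KC$. For polynomially bounded objectives, the dimension can be prescribed as well.

\begin{cor}
Fix $\rho\geq1$ and assume that $1\leq K\leq n$ and $C\leq n^\rho$. The optimal worst-case number of steps on the instances of $\mathcal{I}(K,C)$ in $\mathbb{R}^n$ is $\Theta(K\lceil\lambda\rceil)$, where the constants only depend on $\rho$.
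\end{cor}
\begin{proof}
Only the lower bound needs a proof. Build the instances $X_t$ with $C'=\min\{C,\lfloor n/K\rfloor\}$ in place of $C$, and append zero coordinates to reach dimension $n$. They require $K\lceil\lambda'\rceil/3$ steps, where $\lambda'=\log(C'+1)/\log(K+1)$. If $C'=C$, we are done. Otherwise $(K+1)(C'+1)\geq n+1$, and since $C+1\leq(n+1)^\rho$, we get $\lambda\leq\rho(1+\lambda')\leq2\rho\lceil\lambda'\rceil$.
\end{proof}

\section{The tradeoff between augmenting and null steps}\label{sec.tradeoff}

The two kinds of steps can have very different costs, since a null step requires a proof of optimality. For geometric scaling, the balance between them is governed by the factor by which $\mu$ is divided, whose role is studied in~\cite{DPP}. On $\mathcal{I}(K,C)$, we can describe this balance for all deterministic algorithms. The lower bound plays $K$ copies of the classical egg-dropping game in parallel: an augmenting step makes progress in one copy, and a null step in all of them.

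\begin{thm}\label{thm.tradeoff}
Let $s$ and $f$ be positive integers.
\begin{enumerate}
\item If $C\geq\binom{s+f}{s}$, then every deterministic algorithm that solves $\mathcal{I}(K,C)$ with at most $f$ null steps performs at least $(s+1)K$ augmenting steps in the worst case.
\item If $C<\binom{s+f}{s}$, then some deterministic algorithm solves $\mathcal{I}(K,C)$ with at most $6sK$ augmenting steps and at most $6f$ null steps.
\end{enumerate}
\end{thm}
\begin{proof}
For integers $a$ and $b$, let $M(a,b)=\binom{a+b}{a}$ if both are non-negative and $M(a,b)=0$ otherwise. In all cases,
\begin{equation}\label{eq.pascal}
M(a,b)\geq M(a-1,b)+M(a,b-1).
\end{equation}

To prove the first assertion, we run the algorithm on the instances $X_t$ without choosing $t$ in advance. At any time, let $a_i$ be $s$ minus the number of times answer $i$ has been given, and let $b$ be $f$ minus the number of null steps. We maintain subsets $I_1,\ldots,I_K$ of $\{0,\ldots,C\}$ such that all past answers are valid for every $t$ in $I_1\times\cdots\times I_K$, and such that
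\begin{equation}\label{eq.invariant}
|I_i|>M(a_i,b)\quad\text{for all }i.
\end{equation}
Initially $I_i=\{0,\ldots,C\}$, and (\ref{eq.invariant}) holds by assumption.

Consider a call. If, for some $i$, more than $M(a_i-1,b)$ elements of $I_i$ are at least $\theta_i$, then we give answer $i$ and keep only these elements in $I_i$. Otherwise, by (\ref{eq.pascal}) and (\ref{eq.invariant}), each set $I_i$ has more than $M(a_i,b-1)$ elements that are less than $\theta_i$. We then give answer $0$ and keep only these elements in each set. In both cases (\ref{eq.invariant}) is preserved, and the answer is valid by Lemma~\ref{lem.answers}.

The sets $I_i$ are never empty and there are finitely many $t$, so the whole interaction is an execution on some $X_t$. It therefore ends, with $b\geq0$. The output must be $x(t)$ for every $t$ in $I_1\times\cdots\times I_K$, and each $I_i$ is thus a singleton. By (\ref{eq.invariant}), $M(a_i,b)=0$, which forces $a_i<0$. Hence each of the answers $1,\ldots,K$ was given at least $s+1$ times.

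For the second assertion, let $r=\min\{s,f\}$, $q=\max\{s,f\}/r$, and $m=\lfloor6q\rfloor$. Since $q\geq1$,
$$
C<\binom{s+f}{r}\leq\bigl(e(1+q)\bigr)^r\leq(6q)^r\leq(m+1)^r.
$$
If $s\leq f$, then Theorem~\ref{thm.anchor} with $\beta=m$ and $\gamma=1$ gives $sK$ augmenting steps and $rm\leq6f$ null steps. If $s>f$, the same theorem with $\beta=1$ and $\gamma=m$ gives $rmK\leq6sK$ augmenting steps and $f$ null steps.
\end{proof}

Two special cases are worth noting. Since $\binom{s+f}{s}\leq(e(1+f/s))^s$, a deterministic algorithm for $\mathcal{I}(K,C)$ with $O(\log C)$ null steps needs $\Omega(K\log C)$ augmenting steps. Bit scaling is thus optimal, up to a constant factor, for its number of null steps. At the other end, since $\binom{s+f}{s}\leq(f+1)^s$, a deterministic algorithm with $O(K)$ augmenting steps needs $C^{\Omega(1)}$ null steps.

\section{A remark on real objective vectors}\label{sec.remark}

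We finally drop the assumption that $c$ is an integer vector. A standard coefficient reduction, see~\cite{FT}, turns Theorem~\ref{thm.main} into a bound that does not depend on $c$. For $k=1$, it can be compared with the $O(n^2\log n)$ bound of~\cite{DP} on the augmenting steps of geometric scaling. We only count calls here, and do not claim that the reduction takes polynomial time.

\begin{cor}\label{cor.real}
If $nk\geq2$, then for every $c$ in $\mathbb{R}^n$, a deterministic algorithm maximizes $c\cdot x$ over any $X\subseteq\{0,\ldots,k\}^n$ in at most $4n^2k$ steps.
\end{cor}
\begin{proof}
Consider the polyhedron of the vectors $w$ such that, for all $z$ in $\{-k,\ldots,k\}^n$, we have $w\cdot z\geq1$ if $c\cdot z>0$ and $w\cdot z=0$ if $c\cdot z=0$. It contains a large multiple of $c$. It contains no line, because each coordinate vector or its opposite is the normal of a constraint. It therefore has a vertex, which solves a non-singular system with coefficients in $\{-k,\ldots,k\}$ and right-hand sides in $\{0,1\}$.

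By Cramer's rule, a positive multiple $c'$ of that vertex is an integer vector with $\|c'\|_\infty\leq n!\,k^{n-1}<(nk)^n$. The vectors $c$ and $c'$ order the points of $\{0,\ldots,k\}^n$ in the same way. It remains to apply Theorem~\ref{thm.main} to $c'$ with $C=(nk)^n-1$.
\end{proof}

On $0/1$-polytopes, a slight random perturbation of $c$ restores the linear bound. The proof uses the isolation argument of~\cite{MVV}, in the continuous form of~\cite{BV}.

\begin{thm}\label{thm.smoothed}
Fix $X\subseteq\{0,1\}^n$. Assume that the coordinates of $c$ are independent random variables in $[-1,1]$ with densities at most $\phi$. Then, whatever the oracle, $c\cdot x$ can be maximized exactly over $X$ in an expected number of steps at most
$$
(2n+1)\left(4+\left\lceil\frac{\log(2\phi)}{\log(n+1)}\right\rceil\right).
$$
This is $O(n)$ when $\phi$ is polynomial in $n$.
\end{thm}
\begin{proof}
Let $B=n+1$. Almost surely $\|c\|_\infty<1$, and every point of $X$ is then $1$-stable. Run Algorithm~\ref{alg.phase} with $\delta=B^{-j}$ for $j=1,2,\ldots$. After each phase, call the oracle once with $c$. Stop if this is a null step, and discard the answer otherwise. By Lemma~\ref{lem.phase}, each phase costs at most $2n+1$ steps, including this call.

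We may assume that $X$ has at least two points. Let $\Delta$ be the difference between the objective values of its best and second best points. These two points differ in some coordinate $i$, and they are the best points of $X$ for the two values of $x_i$. For a fixed $i$ such that both values occur in $X$, the difference between the maxima over $x_i=1$ and over $x_i=0$ is $c_i$ plus a function of the other coordinates of $c$. It thus lies in $[-\varepsilon,\varepsilon]$ with probability at most $2\phi\varepsilon$. Hence $\Delta\leq\varepsilon$ with probability at most $2n\phi\varepsilon$.

A $\delta$-stable point $x$ satisfies $c\cdot(y-x)\leq\delta(g_\delta(x,y)+n)\leq n\delta$ for all $y$ in $X$. If the algorithm does not stop after phase $j$, then $\Delta\leq nB^{-j}$, which has probability at most $2\phi B^{2-j}$. Let $j_0=2+\lceil\log(2\phi)/\log B\rceil$, and note that $j_0\geq2$ because $2\phi\geq1$. The expected number of phases is at most
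$$
1+(j_0-1)+\sum_{j\geq j_0}B^{j_0-j}\leq j_0+2,
$$
as desired.
\end{proof}

For arbitrary objective vectors on $0/1$-polytopes, our results place the deterministic complexity between $n$ and $4n^2$ steps, and they do not close that gap. By Theorem~\ref{thm.main}, any lower bound that is superlinear in the dimension must use objective vectors of superpolynomial norm.

\end{document}
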